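# The Asymptotic Leverage of Rare-Event Underwriting with Staggered Resolutions and No Joint Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reserve can back many rare-event claims if the events are known to be nearly independent. Li, Chaliasos and Xu obtain leverage $\Omega(\sqrt n)$ on $n$ independent markets, but their guarantees depend on a supplied joint law, and over a single horizon no diversification can be certified without information on dependence. We determine what can be certified when markets resolve one per date, the book covers the next $n$ dates, and risk is averaged over dates. Outcomes are arbitrary, except that in the long run at most a fraction $p$ are YES. Capital means reserve plus markup under a CVaR test at level $\sigma$. As $\sigma\to0$ and $n\to\infty$ with $|\ln(p/\sigma)|=o(\ln n)$, the best notional per unit of capital is
$$(1+o(1))\,\frac{\ln n}{g(p/\sigma)},\qquad g(r)=(1+r)\ln(1+r)-r\ln r .$$
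An explicit deterministic rule attains this on every such outcome sequence. Under a suitable stationary law no mechanism does better, even one that is told the law. For fixed $p$, the leading term is unchanged if the CVaR test is weakened to a bound on the frequency of default. A learning version needs no distributional input, keeps the same long-run guarantee, and reaches leverage $\Omega(\sqrt n)$ on i.i.d. markets.

## 1 Introduction

The seller of a long-shot claim posts almost the whole payout and almost never pays it. Li, Chaliasos and Xu [1] put this idle capital to work. Their portfolio underwriting AMM, puAMM, backs claims on $n$ markets with one reserve and tolerates a small chance of a haircut. When the markets are independent, its leverage grows at least like $\sqrt n$.

The mechanism needs an input that is hard to check: the joint law of events that each happen once. In the experiments of [1], a pairwise correlation of $0.005$ already pushes insolvency above its target. That paper lists the input, the reuse of capacity after early resolutions, and informed order flow as future work. We ask how much leverage can be certified when nothing is known about dependence.

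Over a single horizon, all the markets may be copies of one, so adding markets gains nothing. Staggered resolutions change this, because a run of YES outcomes is a surprise only when it starts. Suppose the book puts about the same notional on each doubling of the time to resolution. Then a run can catch a large part of it unprepared only on the few dates just before the run begins. An identity going back to Boole makes this precise for every arrangement of outcomes.

**Contributions.** *A pool that needs no joint law.* The *harmonic pool* sets the limit on each market roughly in inverse proportion to its time to resolution, and funds the book by reflecting past outcomes onto it. On every sequence, its total shortfall is at most an explicit multiple of the number of YES outcomes (Theorem 1).

*Optimality among all mechanisms.* With one market per date and risk averaged over dates, the optimal leverage is $(1+o(1))\ln n/g(p/\sigma)$ as $\sigma\to0$ and $n\to\infty$ with $|\ln(p/\sigma)|=o(\ln n)$ (Theorem 3). This is our main result. For $p\to0$ and $n\to\infty$ we also find the whole frontier between capital and haircuts (Corollary 1). For fixed $p$, replacing CVaR by a chance constraint does not change the leading term (Theorem 4).

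*Inputs and order flow.* A learning version needs neither $p$ nor a law. On stationary ergodic markets it matches, in the long run, the best fixed book funded under the true law (Theorem 5). If prices are conditional probabilities, a fixed reserve gives leverage of order $\log n$ under arbitrary trading within the limits (Proposition 3). If many markets share each date's limit and traders choose among them, the best fixed sales schedule has leverage $\Theta(\sqrt{\ln n/\ln(1/\sigma)})$ for $1/n\le\sigma\le1/2$ (Theorem 6).

## 2 Background and Related Work

*Collateral in prediction markets.* Locked collateral adds a funding cost to prediction market prices [3]. The shared reserve, the proportional haircut and the solvency test that we study come from [1], which uses the conditional value-at-risk (CVaR) of [2].

*Risk aggregation under unknown dependence.* For fixed marginals, the CVaR of a sum is largest when the risks are comonotone [4], and small departures from a reference model can raise tail risk sharply [5]. These bounds concern one horizon. Here a single outcome sequence must serve as the future of every date, which restricts the adversary.

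*Predicting arbitrary sequences.* Drucker [6] showed that a predictor who chooses when to speak can forecast the average of a future window with squared error $O(1/\log n)$; see also [8]. Qiao and Valiant [7] proved this optimal for window averages. Through Chebyshev's inequality, their rate corresponds to leverage of order $\sqrt{\sigma\log n}$. We borrow their idea of using the recent past as the forecast. Our pool operates on every date, holds all time scales together, and is judged by its tail. Fishelson and Mohri [9] use harmonic weights and the discrete Hilbert transform for online calibration, which is a different objective.

*Tools.* The distribution of the Hilbert transform of an indicator depends only on the measure of the set [10–12]. Lemma 1 is a form of this classical fact. The process in Theorem 2 is a version of Mandelbrot's random cutouts [13]. Theorem 5 combines our bound with online gradient descent [14] and the telescoping argument of adaptive conformal inference [15]; see [16] for online control of CVaR.

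## 3 Model and Design Problem

### 3.1 Markets and the Pool

Market $t$ resolves on date $t=1,2,\dots$ to $x_t\in\{0,1\}$, where $1$ means YES. We set $x_t=0$ for $t\le0$. For any sequence $(a_t)$, write
$$\langle a_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T a_t .$$
We call $\langle x_t\rangle$ the *density* of $x$.

After seeing $x_1,\dots,x_t$, a *mechanism* chooses a book $u_t$ in the probability simplex $\Delta_n$ and funds $M_t\ge0$. The entry $u_{t,k}$ is the notional offered on market $t+k$. The payout and the shortfall are
$$L_t:=\sum_{k=1}^n u_{t,k}\,x_{t+k},\qquad S_t:=(L_t-M_t)_+ .$$
The mechanism *defaults* on date $t$ if $S_t>0$, and the shortfall is settled by a haircut. For a tail level $\sigma\in(0,1)$, its *capital charge* is
$$R:=\langle \ell_t\rangle,\qquad \ell_t:=M_t-L_t+S_t/\sigma\ \ge0 .$$

This charge extends the solvency test of [1] to individual sequences. If a payout $L$ has a known law, then by [2]
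$$\min_M\ \mathbb E\big[M-L+(L-M)_+/\sigma\big]=\operatorname{CVaR}_\sigma(L)-\mathbb E L .$$
The right side is the reserve plus the markup of puAMM at its capacity boundary, with $\sigma=\sigma_1$. Counting the markup prevents a mechanism from gaining leverage by overcharging.

We make three assumptions.

*Assumption 1 (Staggered horizons).* Guarantees are averages over dates. One may think of a separate pool opening on each date. One may also think of a single continuing pool, where $L_t$ is what it would owe if sales stopped on date $t$.

*Assumption 2 (No joint law).* The sequence $x$ is arbitrary subject to $\langle x_t\rangle\le p$. The case $p=1$ imposes nothing.

*Assumption 3 (Capacity).* As in [1], leverage is measured with the book fully sold. Partly sold books are treated in Proposition 2(c) and §6.

> **Problem 1 (Design problem).** Determine $R^*(n,p,\sigma)$, the infimum over mechanisms of the supremum of $R$ over sequences of density at most $p$. The optimal leverage is $1/R^*$.

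Our lower bounds use random sequences whose density is almost surely at most $p$. Capping $M_t$ at $1$ only lowers $\ell_t$ and makes it bounded, so Fatou's lemma gives $\mathbb E\langle\ell_t\rangle\ge\langle\mathbb E\ell_t\rangle$. A lower bound on $\langle\mathbb E\ell_t\rangle$ therefore bounds the worst case over sequences. By conditioning on the random seed, it also covers randomized mechanisms.

### 3.2 Baseline: The Symmetric Book

If all markets in one horizon copy a single Bernoulli$(p)$ variable, every book needs capital $\min(1,p/\sigma)-p$. Staggering barely helps the symmetric book used in [1].

**Proposition 1 (Symmetric barrier).** *If $u_{t,k}=1/n$ for all $t$ and $k$, the worst-case charge is at least $\frac12(\min(1,p/\sigma)-p)$.*

*Proof.* Let the outcomes be constant on consecutive blocks of $n$ dates, with independent Bernoulli$(p)$ values. On the $a$-th date of a block, a fraction $a/n$ of the book lies in the next block and the rest is known. So $\mathbb E\ell_t\ge\frac an(\min(1,p/\sigma)-p)$. Average over $a$. ∎

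## 4 The Harmonic Pool

### 4.1 Limits and Funding

For $1\le k\le n$, define
$$h_k:=\int_0^1\ln\frac{k+1-v}{k-v}\,dv,\qquad w_k:=\Big(1-\frac{k}{n+1}\Big)h_k,\qquad D:=\ln(n+1).$$
The weights are positive and decreasing, and $h_k\sim1/k$. Telescoping gives $\sum_{k\le j}h_k=(j+1)\ln(j+1)-j\ln j$. Summing this over $j\le n$ gives $\sum_k w_k=D$.

> **Definition 1 (Harmonic pool).** For $\lambda>0$ and $\beta\ge0$, the harmonic pool uses
> $$u_{t,k}=\frac{w_k}{D},\qquad M_t=\frac1D\Big(\sum_{k=1}^n w_kx_{t-k}+\lambda+\beta x_t\Big).$$

The sum in $M_t$ is a premium: it is what the book would pay if the future mirrored the past. The term $\lambda$ is a standing reserve. The term $\beta x_t$ adds reserve on a date that has just resolved YES.

### 4.2 The Shortfall Inequality

Let $\psi(\lambda):=-\ln(1-e^{-\lambda})$. The function $g$ of the abstract satisfies
$$g(r)=\min_{\lambda>0}\{\lambda+r\psi(\lambda)\}=\ln(1+r)+r\ln(1+1/r),\tag{1}$$
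with the minimum at $\lambda=\ln(1+r)$.

**Theorem 1 (Shortfall inequality).** *Let $x:\mathbb Z\to[0,1]$ have finite support, and put $Z_t:=\sum_{k=1}^n w_k(x_{t+k}-x_{t-k})$. For all $\lambda>0$ and $\beta\ge0$,*
$$\sum_{t\in\mathbb Z}(Z_t-\lambda-\beta x_t)_+\ \le\ \big(\psi(\lambda)+e^{-\lambda-\beta}\big)\sum_{t\in\mathbb Z}x_t .$$

*Proof (sketch).* Thicken each YES date to a unit interval. Then $Z_t$ is an average of values of Hilbert transforms of indicators, whose distributions are known exactly. Apply Jensen's inequality (Appendix A.1).

The right side counts YES outcomes and ignores how they cluster. Since fractional $x_t$ is allowed, the theorem also covers several markets per date, each with a fixed share of that date's limit.

### 4.3 Basic Properties

**Proposition 2.** *On every sequence of density at most $p$, the harmonic pool has the following properties.*

*(a) $\langle M_t-L_t\rangle\le(\lambda+\beta p)/D$ and $\langle S_t\rangle\le\bar S:=p\,(\psi(\lambda)+e^{-\lambda-\beta})/D$.*

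*(b) With $\lambda=\ln(1+p/\sigma)$ and $\beta=\ln(1/p)$,*
$$R\le\frac{g(p/\sigma)+p\ln(e/p)}{\ln(n+1)}.\tag{2}$$
*If the constant $\bar S/\sigma$ is added to the funds, the pool defaults on at most a fraction $\sigma$ of dates, and (2) bounds the average excess of funds over payouts.*

*(c) Suppose traders buy arbitrary sub-books $0\le q_t\le u_t$, possibly knowing all outcomes. Then no shortfall increases, and the charge increases by at most $p$.*

The proof is in Appendix A.2. The limit on a market only rises as its date approaches, so a continuing pool reuses freed capacity without buying any claim back.

## 5 Capital Efficiency Analysis

### 5.1 The Worst Stationary Law

**Theorem 2 (Lower bound).** *Let $p,\sigma\in(0,1)$ and $\hat r:=\ln(1-p)/\ln(1-\sigma)$. There is a stationary, finitely dependent binary process with $\mathbb P[X_t=1]=p$ under which every mechanism, even one that knows the law, satisfies on every date*
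$$\mathbb E\ell_t\ \ge\ \frac{(1-p)^2(1-\sigma)\,g(\hat r)}{\ln n+1+\ln\big(1+\max(\hat r,1/\hat r)\big)}.\tag{3}$$

*Proof (sketch).* Runs of YES arrive as a Poisson process with scale-free lengths. Consider the event that some run starts soon relative to its own length. Such runs cover each of the next $n$ dates with the same intensity, so no book avoids them (Appendix A.3).

### 5.2 Optimal Leverage

**Theorem 3 (Optimal leverage without a joint law).** *Let $\sigma\to0$ and $n\to\infty$, with $p\in(0,1]$ varying in any way such that $|\ln(p/\sigma)|=o(\ln n)$. Then*
$$\frac1{R^*(n,p,\sigma)}=(1+o(1))\,\frac{\ln n}{g(p/\sigma)},$$
*and the harmonic pool attains this value. If also $p\ln n=o(g(p/\sigma))$, its charge is at most $(1+o(1))R^*$ under every choice of sub-books.*

The proof compares (2) with (3) (Appendix A.4). When $p/\sigma\to\infty$, the leverage is asymptotic to $\ln n/\ln(p/\sigma)$.

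The same bounds describe how capital trades against haircuts. Fix any sequence of parameters with $p\to0$ and $n\to\infty$. Call a pair of positive constants $(\lambda,\theta)$ *achievable* if there are mechanisms that guarantee, on all sequences of density at most $p$,
$$\langle M_t-L_t\rangle\le\frac{\lambda+o(1)}{\ln n},\qquad \frac{\langle S_t\rangle}{p}\le\frac{\theta+o(1)}{\ln n}.$$

**Corollary 1 (Capital–haircut frontier).** *The pair $(\lambda,\theta)$ is achievable if and only if $e^{-\lambda}+e^{-\theta}\le1$.*

*Proof.* The condition says that $\theta\ge\psi(\lambda)$. It is sufficient by Proposition 2(a) with $\beta=\ln(1/p)$. For necessity, put $r=e^\lambda-1$ and $\sigma=p/r$. An achievable pair gives $R^*\le(\lambda+r\theta+o(1))/\ln n$. Theorem 3 and (1) then force $\lambda+r\theta\ge\lambda+r\psi(\lambda)$. ∎

### 5.3 The Bare Chance Constraint

The design problem of [1] asks only that default be rare, and CVaR is a conservative substitute for that requirement. A mechanism might try to exploit the difference by concentrating its book so that defaults are few and large. For fixed $p$, this gains nothing to leading order.

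**Theorem 4 (Chance constraint).** *For all $p,\varepsilon\in(0,1)$ there is $\sigma_0>0$ such that the following holds whenever $\sigma\le\sigma_0$ and $\ln(1/\sigma)\le\sigma_0\ln n$. Suppose a mechanism defaults on at most a fraction $\sigma$ of dates on every sequence of density at most $p$. Then on some such sequence its unused funds satisfy*
$$\big\langle(M_t-L_t)_+\big\rangle\ \ge\ (1-\varepsilon)\,\frac{\ln(1/\sigma)}{\ln n}.$$

*Proof (sketch).* Add Gaussian fluctuations at all time scales to the Poisson runs. A book concentrated on few scales loses to the fluctuations, and a book spread over many scales loses to the runs (Appendix A.5).

The topped-up pool of Proposition 2(b) matches this bound, because its unused funds average at most $1+\sigma$ times the right side of (2).

## 6 Deployment in Prediction Markets

### 6.1 Removing the Last Input

The harmonic pool uses $p$ and is tuned to the worst case. In the long run, both limitations can be removed.

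**Theorem 5 (No distributional input).** *There is a deterministic mechanism, depending only on $n$ and $\sigma$, with the following properties.*

*(a) On every sequence, it defaults on at most a fraction $\sigma$ of dates in the long run.*

*(b) For every $p\in(0,1]$, it satisfies (2) on every sequence of density at most $p$.*

*(c) Under every stationary ergodic law, almost surely*
$$R\le\min_{u\in\Delta_n}\operatorname{CVaR}_\sigma\Big(\sum_k u_kX_k\Big)-\mathbb EX_1 .$$

The proof is in Appendix A.6. The bound in (c) is the least reserve plus markup that puAMM needs per unit of notional when given the true law of $(X_1,\dots,X_n)$. For i.i.d. markets and fixed $\sigma$, it is $O(n^{-1/2})$. The learned book changes over time, so this mechanism needs either buy-backs or a separate pool for each date.

### 6.2 Trading at Market Prices

The mirror premium is fair only on average over dates. If a primary venue supplies correct marginal prices, a pool can trade at those prices and hold a fixed reserve.

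Let $(\mathcal F_s)$ be a filtration containing the traders' information, with $X_i$ measurable with respect to $\mathcal F_i$. Suppose market $i$ trades on date $s$ at the price $\mathbb E[X_i\mid\mathcal F_s]$. A pool opened on date $t$ accepts any adapted purchases and sales in markets $t+1,\dots,t+n$, as long as its position in market $t+k$ stays in $[-1/k,1/k]$.

**Proposition 3 (Fixed reserve).** *Suppose $\mathbb EX_i\le p$ for all $i$. For any dependence and any such trading, the final loss of a pool opened on a uniformly random date in $\{1,\dots,T\}$ has mean zero and variance at most $\pi^2p(1+n/T)$.*

The proof is in Appendix A.7. By Chebyshev's inequality, a reserve of $\pi\sqrt{p/\sigma}$ backs limits totalling at least $\ln(n+1)$, with no markup and a long-run default probability of at most $\sigma$.

### 6.3 When Traders Choose the Market

Now let arbitrarily many markets resolve on each date and share one limit. A *sales schedule* is a fixed vector $c\ge0$ with $\sum_{k=1}^n kc_k=1$. On each date $s$, the pool sells at most $c_k$ claims in total on the markets resolving on date $s+k$, and it never buys back. Its open notional is therefore at most $1$.

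Traders choose the markets and may know the outcomes. The eventual payout $y_{s,k}$ on these claims is then an arbitrary number in $[0,c_k]$, revealed on date $s+k$. The charge is defined as before, with
$$L_t=\sum_{k=1}^n\ \sum_{t-k<s\le t}y_{s,k}.$$

**Theorem 6 (Free choice of market).** *For $1/n\le\sigma\le1/2$, the least worst-case charge over all sales schedules and funding rules is $\Theta\big(\sqrt{\ln(1/\sigma)/\ln n}\big)$.*

The proof is in Appendix A.8. Leverage is still unbounded, but it falls to the order of the square root of its value in Theorem 3 for $p=1$.

## 7 Discussion

*The value of a dependence input.* At $(p,\sigma)=(0.02,0.01)$, inequalities (2) and (3) give the following bounds on the optimal leverage.

| $n$ | at least | at most |
|---|---|---|
| 100 | 2.29 | 3.69 |
| 1,000 | 3.44 | 4.96 |
| 10,000 | 4.58 | 6.22 |

The single-horizon value is $1.02$. For $100$ independent markets, [1] reports notional $55.34$ and markup $1.50$ per unit of reserve, which is leverage $22.1$ in our accounting. Most of that figure therefore rests on independence, and no mechanism in our model can guarantee it without information about dependence.

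*Scope.* An average over dates does not protect a particular date chosen in hindsight. The funds $M_t$ vary with recent outcomes, and we do not model whether traders and liquidity providers are willing to supply them. In particular, the results for informed traders bound capital and shortfalls, and do not say that the pool is profitable.

*Future work.* The leading constant for fixed $p$ and fixed $\sigma$ remains open. So does the optimal dependence on $p/\sigma$ under the two-sided trading of Proposition 3.

## 8 Conclusion

When markets resolve in sequence and risk is averaged over dates, a shared reserve can diversify without any assumption on dependence. In the regime of Theorem 3, the leverage available is asymptotically $\ln n/g(p/\sigma)$, and harmonic limits with a mirrored premium attain it. Any larger guarantee requires information about how the events depend on one another.

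## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

We include a proof of the classical lemma for completeness.

**Lemma 1 (Boole; Stein and Weiss).** *Let $E=\bigcup_{j=1}^m[a_j,b_j]$ with $a_1<b_1<a_2<\dots<b_m$, and let $H(y)=\sum_j\ln\left|\frac{b_j-y}{a_j-y}\right|$. For $\tau>0$,*
$$|\{y\notin E:H(y)>\tau\}|=\frac{|E|}{e^\tau-1},\qquad |\{y\in E:H(y)>\tau\}|=\frac{|E|}{e^\tau+1}.$$

*Proof.* We have $H=\ln|\rho|$, where
$$\rho(y)=\prod_j\frac{b_j-y}{a_j-y}=1+\sum_j\frac{c_j}{a_j-y},\qquad c_j=(b_j-a_j)\prod_{l\ne j}\frac{b_l-a_j}{a_l-a_j}>0 .$$
So $\rho$ increases from $1$ to $\infty$ on the left of $a_1$, from $-\infty$ to $\infty$ between consecutive poles, and from $-\infty$ to $1$ on the right of $a_m$. It is negative exactly in the interior of $E$.

For $|\xi|>1$, the equation $\rho(y)=\xi$ therefore has $m$ roots $y_1<\dots<y_m$. They are the roots of $\prod_j(y-b_j)-\xi\prod_j(y-a_j)$. The two leading coefficients of this polynomial give
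$$\sum_j(y_j-a_j)=\frac{|E|}{1-\xi}.$$
Up to endpoints, the first set in the lemma is $\bigcup_j(y_j,a_j)$ for $\xi=e^\tau$, and the second is $\bigcup_j(a_j,y_j)$ for $\xi=-e^\tau$. ∎

Integrating the first formula over $\tau>\lambda$ and the second over $\tau>\lambda+\beta$ gives
$$\int_{\mathbb R}(H-\lambda-\beta\mathbf 1_E)_+\,dy=|E|\big(\psi(\lambda)+\ln(1+e^{-\lambda-\beta})\big).\tag{4}$$

In Theorem 1 the left side is convex in $x$ and the right side is linear, so we may assume that $x$ is binary. For a block $B$ of $n+1$ consecutive integers, let $E_B$ be the union of the intervals $[i,i+1]$ with $i\in B$ and $x_i=1$. Its function in Lemma 1 is
$$H_B(y)=\sum_{i\in B}x_i\ln\Big|\frac{i+1-y}{i-y}\Big|,$$
because adjacent terms telescope.

The integral of the $i$-th logarithm over $[t,t+1]$ equals $h_k$ if $i=t+k$, equals $-h_k$ if $i=t-k$, and vanishes if $i=t$. Of the $n+1$ blocks containing $t$, exactly $n+1-k$ contain $t+k$, and the same number contain $t-k$. Hence
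$$Z_t=\frac1{n+1}\sum_{B\ni t}\int_t^{t+1}H_B(y)\,dy .$$
If $t\in B$, then $\mathbf 1_{E_B}=x_t$ on $(t,t+1)$. Jensen's inequality now gives
$$(Z_t-\lambda-\beta x_t)_+\le\frac1{n+1}\sum_{B\ni t}\int_t^{t+1}(H_B-\lambda-\beta\mathbf 1_{E_B})_+\,dy .$$
Sum over $t$, extend each block's integral to $\mathbb R$, and apply (4). The theorem follows from $\sum_B|E_B|=(n+1)\sum_i x_i$ and $\ln(1+z)\le z$. ∎

### A.2 Proof of Proposition 2

(a) We have $L_t-M_t=(Z_t-\lambda-\beta x_t)/D$. The sums $\sum_{t=1}^TZ_t$ telescope and are at most $2nD$ in absolute value, which gives the first bound. For the second, apply Theorem 1 to $x$ truncated after date $T+n$. The truncation does not change $S_1,\dots,S_T$.

(b) Put $r=p/\sigma$. By (a) and (1),
$$R\le\frac{\lambda+\beta p}{D}+\frac{\bar S}{\sigma}=\frac1D\Big(g(r)+p\ln\frac1p+\frac{rp}{1+r}\Big),$$
which is at most the right side of (2). The middle expression also bounds the average excess of the topped-up funds over payouts. By Markov's inequality, $S_t>\bar S/\sigma$ on at most a fraction $\sigma$ of dates.

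(c) The payout of a sub-book lies in $[0,L_t]$. So the shortfall cannot rise, and $\ell_t$ rises by at most $L_t$. Finally, $\langle L_t\rangle\le p$. ∎

### A.3 Proof of Theorem 2

Put $\hat p=-\ln(1-p)$ and $\hat\sigma=-\ln(1-\sigma)$, so that $\hat r=\hat p/\hat\sigma$. Let $m_0=\hat r/(1+\hat r)$ and $m_1=n\max(1,\hat r)$. Let $\mu$ be the measure on $[m_0,m_1]$ with density $m^{-2}$ and an additional atom of mass $1/m_1$ at $m_1$. Then $\mu([m,m_1])=1/m$ for $m\in[m_0,m_1]$. Moreover,
$$\hat D:=\int m\,d\mu=1+\ln(m_1/m_0)$$
is the denominator in (3).

Take a Poisson process of *runs* $[s,s+m]\subset\mathbb R$ with intensity $\gamma\,ds\,\mu(dm)$, where $\gamma=\hat p/\hat D$. Set $X_t=1$ exactly when some run covers $t$. The process is stationary and finitely dependent, and $\mathbb P[X_t=0]=e^{-\gamma\hat D}=1-p$. In particular its density is $p$ almost surely.

Fix $t$. Let $\mathcal F_t$ be generated by the runs with $s\le t$; it determines $u_t$ and $M_t$. Call a run *imminent* if $0<s-t\le m/\hat r$, and let $A$ be the event that an imminent run exists. These runs have total intensity $\gamma\hat D/\hat r=\hat\sigma$. So $\mathbb P[A]=\sigma$, and $A$ is independent of $\mathcal F_t$.

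Fix $1\le k\le n$. A run starting at $t+a$ is imminent and covers $t+k$ exactly when $0<a\le k$ and $m\ge\max(k-a,\hat ra)$. This maximum lies in $[m_0,m_1]$. Splitting the integral at $a=k/(1+\hat r)$, such runs have intensity
$$b=\gamma\int_0^k\frac{da}{\max(k-a,\hat ra)}=\gamma\Big(\ln(1+1/\hat r)+\frac{\ln(1+\hat r)}{\hat r}\Big)=\frac{\hat\sigma\,g(\hat r)}{\hat D},$$
which does not depend on $k$.

On the event $X_t=0$, no run with $s\le t$ covers $t+k$. Let $c_k\le\hat p$ be the intensity of the runs with $s>t$ that cover it. Given $\mathcal F_t$, the probability that $X_{t+k}=0$ is $e^{-c_k}$. Given $A^c$ as well, it is $e^{-c_k+b}$. Therefore, on $X_t=0$,
$$\operatorname{Cov}(X_{t+k},\mathbf 1_A\mid\mathcal F_t)=(1-\sigma)e^{-c_k}(e^b-1)\ge(1-\sigma)(1-p)\,b .$$

Since $S_t\ge\mathbf 1_A(L_t-M_t)$, we have $\ell_t\ge(\mathbf 1_A/\sigma-1)(L_t-M_t)$. Using $\sum_k u_{t,k}=1$ and $\hat\sigma\ge\sigma$, on $X_t=0$ we get
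$$\mathbb E[\ell_t\mid\mathcal F_t]\ge\frac{\operatorname{Cov}(L_t,\mathbf 1_A\mid\mathcal F_t)}{\sigma}\ge\frac{(1-\sigma)(1-p)\,g(\hat r)}{\hat D}.$$
The event $X_t=0$ has probability $1-p$, and $\ell_t\ge0$ always. ∎

### A.4 Proof of Theorem 3

Put $r=p/\sigma$. For the upper bound on $R^*$, by (2) it suffices to show that $p\ln(e/p)=o(g(r))$. There are three ranges.

- If $p\ge\sqrt\sigma$, then $g(r)\ge\frac12\ln(1/\sigma)$, while $p\ln(e/p)\le1$.
- If $\sigma\le p\le\sqrt\sigma$, then $g(r)\ge g(1)$, while $p\ln(e/p)\to0$.
- If $p\le\sigma$, then $g(r)\ge r\ln(e/r)$ gives $p\ln(e/p)\le\sigma\ln(e/\sigma)\,g(r)$.

For the lower bound, apply Theorem 2 with $p_0=\min(p,1/\ln(1/\sigma))$ in place of $p$. Then $p_0\to0$ and $\hat r=(1+o(1))p_0/\sigma$, and the denominator of (3) is $(1+o(1))\ln n$. Since $g$ is increasing and concave with $g(0)=0$, we have $g(\hat r)=(1+o(1))g(p_0/\sigma)$. If $p_0<p$, then both $g(p_0/\sigma)$ and $g(r)$ equal $(1+o(1))\ln(1/\sigma)$. So in all cases $R^*\ge(1-o(1))g(r)/\ln n$.

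The last claim of the theorem follows from Proposition 2(c). ∎

### A.5 Proof of Theorem 4

Let $\delta=\min(p,\varepsilon)/10$. The positive constants $c_0,c_1,\dots$ below depend only on $\delta$. Put
$$\lambda=\lceil(1-\delta)\ln(1/\sigma)\rceil,\qquad N=ne^{\lambda+1},\qquad \Lambda=\ln N,\qquad \kappa=\lambda/\Lambda .$$

**The law.** Let $\nu$ be the measure $ds\,dm/(\Lambda m^2)$ on intervals $J=[s,s+m]$ with $1\le m\le N$. The intervals containing a given point have $\nu$-mass $1$. Take three independent objects:

- a Poisson process $\Pi$ of runs with intensity $\delta\nu$;
- a Gaussian white noise $W$ with $\operatorname{Var}W(\mathcal A)=\nu(\mathcal A)$;
- i.i.d. standard normal variables $\zeta_i$.

Set $X_i=1$ if a run covers $i$ or if $W(\{J:i\in J\})+\zeta_i>3/\sqrt\delta$. This process is stationary and finitely dependent. By Chebyshev's inequality, $\mathbb P[X_i=1]\le2\delta\le p$.

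Let $\mathcal F_t$ be generated by $\Pi$ and $W$ on the intervals with $s\le t$, together with the $\zeta_i$ for $i\le t$. Call the past *good* if no run covers $t$ and
$$|W(\{J:s\le t,\ t+k\in J\})|\le1/\sqrt\delta\quad\text{for all }1\le k\le n .$$
These sets are nested and have mass at most $1$. By Kolmogorov's maximal inequality, the past is good with probability at least $1-2\delta$.

Condition on a good past and shift $t$ to $0$. Put $Y_k=W(\{J:s>0,\ k\in J\})+\zeta_k$, which has variance in $[1,2]$. Let $I_k$ indicate that no run covers $k$. Then
$$1-X_k=I_k\,\mathbf 1[Y_k\le b_k]$$
for constants $b_k\in[2/\sqrt\delta,4/\sqrt\delta]$. In particular $p_k:=\mathbb EX_k\le2\delta$.

Fix any book $u$, and write $u(J)=\sum_{k\in J}u_k$. Define
$$Z=\sum_k u_k(X_k-p_k),\qquad G=\sum_k u_kY_k,\qquad \tau^2=\operatorname{Var}G\ge\int_{s>0}u(J)^2\,d\nu .$$
We will show that, for large $\lambda$,
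$$\mathbb P[Z>(1-4\delta)\kappa]\ge c_4\lambda^{-3}e^{-\lambda}.\tag{5}$$

**A variance bound.** For $k\ne l$, let $\nu_{kl}=\operatorname{Cov}(Y_k,Y_l)$. This is the mass of the intervals with $s>0$ that contain both $k$ and $l$. Thus
$$\operatorname{Cov}(I_k,I_l)=\mathbb E[I_kI_l](1-e^{-\delta\nu_{kl}})\le\delta\nu_{kl}.$$
Gebelein's inequality [17] says that functions of two jointly Gaussian variables have correlation at most the absolute correlation of the variables. So the two Gaussian indicators have covariance at most $\nu_{kl}/4$. By independence of the runs and the Gaussians, $\operatorname{Cov}(X_k,X_l)\le(\delta+\frac14)\nu_{kl}\le\nu_{kl}$. Also $\operatorname{Var}X_k\le\operatorname{Var}Y_k$. Since every $\nu_{kl}$ is nonnegative,
$$\operatorname{Var}\Big(\sum_{k\in F}u_kX_k\Big)\le\tau^2\quad\text{for every set }F.\tag{6}$$

**Concentrated books.** Let $f_k$ be the density of $Y_k$. Gaussian integration by parts gives
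$$\operatorname{Cov}(X_k,G)=\mathbb E[I_k]\,f_k(b_k)\operatorname{Cov}(Y_k,G)\ge c_0\operatorname{Cov}(Y_k,G).$$
So $\mathbb E[ZG]\ge c_0\tau^2$. Two applications of Cauchy–Schwarz and (6) yield
$$c_0^2\tau^4\le\mathbb E|Z|\cdot\mathbb E[|Z|G^2]\le\sqrt3\,\tau^3\,\mathbb E|Z| .$$
Hence $\mathbb EZ_+=\frac12\mathbb E|Z|\ge c_1\tau$. The Paley–Zygmund inequality gives $\mathbb P[Z>c_1\tau/2]\ge c_1^2/4$. This proves (5) when $\tau\ge2\kappa/c_1$.

**Spread books.** Now suppose $\tau<2\kappa/c_1$. For integers $j$, let $v_j$ be the mass of $u$ on $[e^j,e^{j+1})$. For $0\le j\le\ln n$ and $1\le h\le\lambda$, let $\mathcal J_{j,h}$ consist of the intervals with
$$s\in(e^{j-1},e^j],\qquad m\in[e^{j+h},e^{j+h+1}].$$
Each such interval contains $[e^j,e^{j+h}]$. The families are disjoint for distinct $j$, and
$$\nu(\mathcal J_{j,h})=(1-1/e)^2e^{-h}/\Lambda .$$
Taking $h=1$ shows that $\sum_jv_j^2\le7\Lambda\tau^2\le28\lambda^2/(c_1^2\Lambda)$.

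For $-\lambda<j\le\ln n$, put $V_j=v_j+\dots+v_{j+\lambda-1}$. There are at most $\Lambda$ such indices, and
$$\sum_jV_j=\lambda,\qquad \sum_jV_j^2\le\lambda^2\sum_jv_j^2 .$$
Call $j$ *heavy* if $V_j\ge(1-\delta)\kappa$. The heavy $V_j$ sum to at least $\delta\lambda$, so by Cauchy–Schwarz there are at least $\delta^2/\sum_jv_j^2$ heavy indices. There are only $\lambda-1$ negative indices, and each has $V_j\le V_0$. So at least a fraction $1/\lambda$ of the heavy indices are nonnegative.

Let $\mathcal J$ be the union of the $\mathcal J_{j,\lambda}$ over heavy $j\ge0$. Then
$$c_2\lambda^{-3}e^{-\lambda}\le\nu(\mathcal J)\le e^{-\lambda},$$
and $u(J)\ge(1-\delta)\kappa$ for every $J\in\mathcal J$.

Adding one run $J\in\mathcal J$ to $\Pi$ turns $Z$ into
$$\sum_{k\in J}u_k(1-p_k)+\sum_{k\notin J}u_k(X_k-p_k).$$
The first sum is at least $(1-3\delta)\kappa$. By (6) and Cantelli's inequality, the second exceeds $-\delta\kappa$ with probability at least $\delta^2\kappa^2/(\delta^2\kappa^2+\tau^2)\ge c_3$.

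The Mecke formula [18] states that $\mathbb E\sum_{J\in\Pi}f(J,\Pi)=\delta\int\mathbb Ef(J,\Pi\cup\{J\})\,d\nu(J)$ for $f\ge0$. Let $f$ indicate that $J$ is the only run in $\mathcal J$ and that $Z>(1-4\delta)\kappa$. Since $\mathbb P[\Pi\cap\mathcal J\ne\emptyset]\le e^{-\lambda}$,
$$\mathbb P[Z>(1-4\delta)\kappa]\ge\delta\,\nu(\mathcal J)\,(c_3-e^{-\lambda}).$$
This proves (5) in the remaining case.

**Completing the proof.** For small $\sigma_0$, the right side of (5) is at least $\sigma/\delta$. Let $B_t$ be the event that the past is good and
$$M_t\le\mathbb E[L_t\mid\mathcal F_t]+(1-4\delta)\kappa .$$
On $B_t$ the conditional default probability is at least $\sigma/\delta$. The hypothesis and Fatou's lemma give $\langle\mathbb P[S_t>0]\rangle\le\sigma$, so $\langle\mathbb P[B_t]\rangle\le\delta$. By the conditional Jensen inequality,
$$\big\langle\mathbb E(M_t-L_t)_+\big\rangle\ge(1-3\delta)(1-4\delta)\kappa .$$
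For small $\sigma_0$ we also have $\kappa\ge(1-2\delta)\ln(1/\sigma)/\ln n$. We may assume $M_t\le1$, so Fatou's lemma gives a sequence as claimed. ∎

### A.6 Proof of Theorem 5

Consider the rules with $u_t=u$ and $M_t=c+\sum_{k=0}^nv_kx_{t-k}$, where
$$(u,v,c)\in\Delta_n\times[0,1]^{n+1}\times[-n-2,\ 1+1/\sigma].$$
We allow negative $M_t$ in the analysis. Replacing it by $0$ increases neither $\ell_t$ nor the number of defaults.

The loss $\ell_t$ is convex in $(u,v,c)$, has bounded subgradients, and is known on date $t+n$. For each residue class of dates modulo $n$, run a separate copy of projected subgradient descent, starting from $c=0$, with step $j^{-1/2}$ in its $j$-th round. By [14], on a bounded convex domain with bounded subgradients, the total loss over $J$ rounds exceeds that of any fixed point by $O(\sqrt J)$. Hence the charge is at most that of every fixed rule in the family.

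(a) Within one copy, the update of $c$ is
$$c_{j+1}=c_j+j^{-1/2}(e_j/\sigma-1),$$
where $e_j$ indicates a default in round $j$. The value falls when $c_j\ge1$ and rises when $c_j<-n-1$, so the projection never changes it. Summation by parts gives
$$\sum_{j\le J}(e_j/\sigma-1)=\sum_{j\le J}\sqrt j\,(c_{j+1}-c_j)=O(\sqrt J).$$

(b) Compare with the harmonic pool, capping its coefficients $\lambda/D$ and $\beta/D$ at $1$. Whenever a cap changes $M_t$, the funds remain at least $1\ge L_t$, so the loss only falls.

(c) Compare with $v=0$ and the pair $(u,c)$ that minimizes the expected loss, and apply the ergodic theorem. ∎

### A.7 Proof of Proposition 3

Let $d_{s,i}=\mathbb E[X_i\mid\mathcal F_s]-\mathbb E[X_i\mid\mathcal F_{s-1}]$. The pool opened on date $t$ loses
$$Z_t=\sum_{s>t}\ \sum_{i=s}^{t+n}q_{t,s,i}\,d_{s,i},$$
where its short position $q_{t,s,i}$ is $\mathcal F_{s-1}$-measurable and $|q_{t,s,i}|\le1/(i-t)$. The inner sums are martingale differences. So $\mathbb EZ_t=0$, and
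$$\sum_{t=1}^T\mathbb EZ_t^2\le\sum_{s\ge2}\mathbb E\sum_{t<s}\Big(\sum_{i=s}^{T+n}\frac{|d_{s,i}|}{i-t}\Big)^2 .$$
Hilbert's inequality [19] says that the matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$ on $\ell^2$. Apply it for each $s$, with $a=i-s$ and $b=s-1-t$. The right side is at most
$$\pi^2\sum_{i\le T+n}\sum_s\mathbb Ed_{s,i}^2\le\pi^2\sum_{i\le T+n}\operatorname{Var}X_i\le\pi^2p\,(T+n).\qquad∎$$

### A.8 Proof of Theorem 6

**Upper bound.** Let $Q=\sum_{k\le n}1/k$ and $c_k=1/(Qk^2)$. Put $A_k(t)=\sum_{t-k<s\le t}y_{s,k}$, with $y_{s,k}=0$ for $s\le0$. The number $A_k(t-k)$ is known on date $t$. For a constant $\eta$ chosen below, use
$$M_t=\eta+\sum_kA_k(t-k).$$
Then $L_t-M_t=Z_t-\eta$, where $Z_t=\sum_k\big(A_k(t)-A_k(t-k)\big)$.

The $k$-th term of $Z_t$ changes by at most $2c_k$ from one date to the next. Its sum over any interval of dates telescopes and is at most $k^2c_k$ in absolute value. So the partial sums of $Z_t$ are bounded by $n/Q$. Also, the averages of $Z_t$ over two adjacent blocks of length $b$ differ by at most
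$$\frac2Q\sum_k\min\Big(\frac b{k^2},\frac1b\Big)\le\frac4Q .$$

Let $m=\lceil\log_2n\rceil$, and choose $t$ uniformly in a block of $2^m$ dates. Halve the block repeatedly, each time keeping the half that contains $t$. The successive averages of $Z$ form a martingale with $m$ steps that ends at $Z_t$. It starts at most $1/Q$, and its increments are bounded by $2/Q$. By Hoeffding's lemma, for $a>0$,
$$\mathbb Ee^{aZ_t}\le\exp\big(a/Q+2ma^2/Q^2\big).$$
Choose
$$a=Q\sqrt{\ln(1/\sigma)/m},\qquad \eta=\frac1Q+\frac{2ma}{Q^2}+\frac{\ln(1/\sigma)}a .$$
Since $z_+\le e^{az}/a$, we get $\langle S_t\rangle\le\sigma/a$. Hence $R\le\eta+1/a=O(\sqrt{\ln(1/\sigma)/\ln n})$.

**Lower bound.** Fix any schedule. Let traders fill every limit, using a different market for each pair $(s,k)$. Take independent fair bits $\xi_{j,i}$. For $2^j\le k<2^{j+1}$, let the market of $(s,k)$ resolve to $\xi_{j,\lceil(s+k)/2^j\rceil}$.

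On date $t$, the open claims of term $k$ resolve on dates $t+1,\dots,t+k$. Those resolving after date $2^j\lceil t/2^j\rceil$ depend on bits that have not yet been observed. They involve at most two bits for each $j$, so at most $m'=2\lfloor\log_2n\rfloor+2$ bits in all. Their total notional $a_t$ averages at least $1/2$ over $t$, because $2^j\lceil t/2^j\rceil-t$ averages less than $k/2$.

Condition on all the other bits. CVaR is convex and symmetric in the weights of the remaining ones, so equal weights minimize it. With $\bar\xi$ the mean of $m'$ fair bits,
$$\mathbb E\ell_t\ge a_t\big(\operatorname{CVaR}_\sigma(\bar\xi)-\tfrac12\big).$$

Let $d=\lfloor\log_2(1/\sigma)\rfloor$, so that $1\le d\le m'$. Form $d$ disjoint groups of bits, each of odd size at least $m'/(3d)$. The event that every group has a majority of ones has probability $2^{-d}\ge\sigma$. Conditioning on it raises the expected sum of each group by $\Omega(\sqrt{m'/d})$. Since $\operatorname{CVaR}_\sigma$ is at least the conditional mean on any event of probability at least $\sigma$,
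$$\operatorname{CVaR}_\sigma(\bar\xi)-\tfrac12=\Omega\big(\sqrt{d/m'}\big)=\Omega\big(\sqrt{\ln(1/\sigma)/\ln n}\big).\qquad∎$$
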